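# Global Convergence and Misconvergence of the Restarted Jacobi-Davidson Method for Symmetric Eigenvalue Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

The Jacobi-Davidson method is a standard tool for the extremal eigenvalues of symmetric matrices. Aishima proved that the largest Ritz value of the restarted method converges to some eigenvalue, which leaves open whether the limit is the largest one. We answer this question in exact arithmetic with exactly solved correction equations. The answer depends on the number of starting vectors. Suppose that the method starts from one vector that is not orthogonal to any of the $k$ wanted eigenspaces, and that every restart keeps the $k$ largest Ritz pairs. Then, with a simple convention for breakdowns, these pairs converge to the $k$ largest distinct eigenvalues and corresponding eigenvectors, wherever the restarts are placed. With several starting vectors, the method can fail even from a random start. For every restart size $k\ge2$, maximum dimension $m>k$ and order $N\ge m+2$, we construct an open set of matrices for which an open set of $k$-dimensional starting subspaces leads, without breakdown, to the second largest eigenvalue.

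## 1 Introduction

Consider the problem of finding the few largest eigenvalues of a real symmetric matrix $A$. The Jacobi-Davidson method of Sleijpen and van der Vorst [14] applies the Rayleigh-Ritz procedure to a subspace that grows by one correction vector per step. When the subspace reaches a dimension $m$, it is cut back to the span of the Ritz vectors of the $k$ largest Ritz values. If the correction equation is solved exactly, each step adds the vector of the Rayleigh quotient iteration. That iteration converges cubically near every eigenvector [12], so it is unclear which eigenvalue the method will find.

In this paper we prove two results about the exact method.

1. Started from one vector with components in the $k$ wanted eigenspaces, it finds the $k$ largest distinct eigenvalues (Theorem 2). The restarting points are arbitrary, and breakdowns are handled as in Section 2. For $k\ge3$ we also give an explicit global error bound, provided the shift is always the largest Ritz value and is never an eigenvalue (Theorem 3).
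2. Started from $k\ge2$ vectors, it can miss the largest eigenvalue on an open set of starting subspaces. This happens for suitable matrices, for every fixed $m>k$ and every order $N\ge m+2$ (Theorem 4).

Consequently, for fixed $k<m$, the method with $k$ starting vectors finds the largest eigenvalue of every symmetric matrix from almost every start *if and only if $k=1$*.

The earlier results on global convergence are as follows. For the restarted Lanczos method, convergence to the largest eigenvalue goes back to Karush [10]. Sorensen [15] treated several eigenvalues under an assumption on the tridiagonal matrices, and Aishima [1] removed that assumption. For the Davidson method, Crouzeix, Philippe and Sadkane [5] proved convergence to eigenvalues that need not be the largest. Aishima obtained the corresponding statement for the Jacobi-Davidson method [1], and later for a wider class of projection methods [2]. These theorems do not identify the limit. Recent analyses such as [9] are local. Embree [7] showed that the restarted Arnoldi method can fail, but his examples are nonsymmetric. To our knowledge, neither of the two results above was known.

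The proof of the first result uses the known relation between the Jacobi-Davidson method and the rational Krylov method [11, 13], and the fact that restarting preserves Krylov structure [6, 15, 16]. The new step is to follow the eigenvalues of $A$ compressed to the complement of the search space and its residual. The second result starts from the two-periodic orbits of restarted Krylov processes found by Akaike [3] and Forsythe [8]; see [4] for the present state of that subject. We show that one further retained vector can make such an orbit attracting at a wrong eigenvalue.

Our results do not cover inexact solves or rounding errors.

Section 2 describes the method, and Section 3 recalls Aishima's theorem. Section 4 studies the restarted Rayleigh-Ritz procedure on Krylov subspaces. Sections 5 and 6 treat one and several starting vectors, respectively.

**Notation and assumptions.** $A$ is a real symmetric $N\times N$ matrix. The Ritz values $\theta_1\ge\theta_2\ge\cdots$ of a subspace $V$ are the eigenvalues of the compression of $A$ to $V$, and $u_1,u_2,\ldots$ are the unit Ritz vectors. Convergence of unit vectors is understood up to sign. We write $\mathcal K^d(A,b)=\operatorname{span}\{b,Ab,\ldots,A^{d-1}b\}$. A Jacobi matrix is a symmetric tridiagonal matrix with positive off-diagonal elements.

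## 2 Jacobi-Davidson method

Let $(\theta,u)$ be a Ritz pair of $V$, with residual $r=Au-\theta u$. The method adds to $V$ the solution $t$ of

$$(I-uu^{\mathrm T})(A-\theta I)(I-uu^{\mathrm T})t=-r,\qquad u^{\mathrm T}t=0. \tag{1}$$

Suppose that $\theta$ is not an eigenvalue and $u^{\mathrm T}(A-\theta I)^{-1}u\ne0$. Then (1) has a unique solution, and $u+t$ is a nonzero multiple of $(A-\theta I)^{-1}u$. This vector is not in $V$, because $u^{\mathrm T}(A-\theta I)$ annihilates $V$.

If either condition fails, we speak of a *breakdown*. Our convention is to add $(A-\theta I)^{-1}u$ whenever the inverse exists, and to add $r$ otherwise.

**Algorithm 1** The restarted Jacobi-Davidson method for $k$ Ritz pairs

Initialization: choose a starting subspace $V^{(0)}$. For $\ell=0,1,\ldots$:

1. Select a Ritz pair $(\theta,u)=(\theta_j^{(\ell)},u_j^{(\ell)})$ of $V^{(\ell)}$ with $j\le k$.
2. Set $W^{(\ell)}=V^{(\ell)}+\operatorname{span}\{(A-\theta I)^{-1}u\}$. If $\theta$ is an eigenvalue, add $r$ instead.
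3. If $W^{(\ell)}$ is invariant under $A$, stop.
4. Let $V^{(\ell+1)}$ be spanned by a set of Ritz vectors of $W^{(\ell)}$ that includes those of the $\min(k,\dim W^{(\ell)})$ largest Ritz values.

A restart occurs when step 4 discards a vector. We write $\mathrm{JD}(k,m)$ for the standard choice: always take $j=1$, discard nothing while $\dim W^{(\ell)}<m$, and keep exactly $k$ vectors when $\dim W^{(\ell)}=m$. The original method [14] starts from one vector, while [1, Algorithm 4] starts from $k$ vectors.

## 3 Convergence analysis of the restarted Jacobi-Davidson method by Aishima

By Cauchy's interlacing theorem, $\theta_j^{(\ell)}$ is nondecreasing in $\ell$ for $j\le k$. It therefore has a limit $\theta_j^{(\infty)}$. The following is known about this limit.

**Theorem 1** ([1, Theorem 6])**.** *If $\mathrm{JD}(k,m)$ is started from a $k$-dimensional subspace and never breaks down, then $\theta_1^{(\infty)}$ is an eigenvalue of $A$.* ■

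For the Lanczos method, the limit is identified in [1, 15] by a filter argument. A restart multiplies the starting vector by a polynomial in $A$ whose zeros lie below the retained Ritz values, and such a polynomial favors larger eigenvalues.

In the Jacobi-Davidson method, the filter also has poles at the shifts. If the Ritz value approaches a wrong eigenvalue, the poles approach it too, and the filter favors the wrong eigenvector. A different argument is needed.

## 4 Convergence property of the restarted Rayleigh-Ritz procedure on Krylov subspaces

In Sections 4 and 5, $V^{(0)}=\operatorname{span}\{v\}$ with $\|v\|=1$. Let $\lambda_1>\cdots>\lambda_n$ be the eigenvalues whose eigenspaces are not orthogonal to $v$, and let $x_i$ be the normalized projection of $v$ on the $i$th of these eigenspaces. We assume $k\le n$. All iterates lie in $\operatorname{span}\{x_1,\ldots,x_n\}$, and we restrict $A$ to this space. Put $\omega(z)=\prod_i(z-\lambda_i)$.

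Call $V=\mathcal K^d(A,b)$ *regular* if $1\le d<n$ and $x_i^{\mathrm T}b\ne0$ for all $i$. For such a subspace, put

$$\chi(z)=\prod_{j=1}^d(z-\theta_j),\qquad \chi_j(z)=\frac{\chi(z)}{z-\theta_j},\qquad q=\frac{\chi(A)b}{\|\chi(A)b\|}.$$

The first lemma collects classical facts.

**Lemma 1.** *Let $V=\mathcal K^d(A,b)$ be regular.*

*(i) Each interval $(\theta_{j+1},\theta_j)$ contains an eigenvalue, and so does $(\theta_1,\infty)$. In particular, the Ritz values are distinct and $\theta_j<\lambda_j$.*

*(ii) We have $q\perp V$ and $V+AV=V\oplus\operatorname{span}\{q\}$. The vector $u_j$ is a multiple of $\chi_j(A)b$, and its residual is a nonzero multiple of $q$.*

*(iii) If $d\ge2$, discarding $u_j$ leaves $\mathcal K^{d-1}(A,(A-\theta_jI)b)$, with the same $q$.*

*(iv) If $\sigma$ is not an eigenvalue, then $V+(A-\sigma I)^{-1}V=\mathcal K^{d+1}(A,(A-\sigma I)^{-1}b)$.*

*Proof.* By the Cayley-Hamilton theorem for the compression, the projection of $\chi(A)b$ on $V$ is zero. Hence

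$$\sum_i(x_i^{\mathrm T}b)^2\chi(\lambda_i)p(\lambda_i)=0\qquad(\deg p<d).$$

If $p$ divides $\chi$, the terms are not all zero, since $d<n$, so they take both signs. The choices $p=\chi/((z-\theta_j)(z-\theta_{j+1}))$ and $p=\chi_1$ give (i).

Statement (ii) follows from $(A-\theta_jI)\chi_j(A)b=\chi(A)b\perp V$. The $\chi_i$ with $i\ne j$ span the polynomials of degree less than $d$ that vanish at $\theta_j$, which gives (iii). For (iv), divide a polynomial of degree at most $d$ by $z-\sigma$ with remainder. □

By (iv), Algorithm 1 with one starting vector is a special case of the following procedure.

**[The restarted rational Krylov procedure]** Start from $\operatorname{span}\{v\}$, and replace steps 1 and 2 of Algorithm 1 by

$$W^{(\ell)}=V^{(\ell)}+(A-\sigma_\ell I)^{-1}V^{(\ell)}. \tag{2}$$

The shift $\sigma_\ell$ is any real number that is not an eigenvalue. We also allow $\sigma_\ell=\infty$, which means the Lanczos step $W^{(\ell)}=V^{(\ell)}+AV^{(\ell)}$.

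If a discarded Ritz value happens to be an eigenvalue, $b$ loses the corresponding component, and we restrict $A$ further. By Lemma 1(i), this never affects $x_1,\ldots,x_k$, and it can occur only finitely often. If the procedure stops, $W^{(\ell)}$ is the whole remaining space, so its $k$ largest Ritz pairs are exactly $(\lambda_j,x_j)$. Otherwise we may omit finitely many steps and assume that $n$ is constant, that $V^{(\ell)}$ and $W^{(\ell)}$ are regular, and that $\dim V^{(\ell)}\ge k$.

For a regular $V$, let $Y=(V+AV)^\perp$. We call the eigenvalues $\zeta_1\ge\zeta_2\ge\cdots$ of the compression of $A$ to $Y$ the *hidden values* of $V$, and put $\psi(z)=\prod_h(z-\zeta_h)$. When we discuss one step $V\subset W$, a tilde marks the quantities of $W$.

**Lemma 2.** *(i) The Ritz values and hidden values of $V$, arranged together as $\eta_1\ge\cdots\ge\eta_{n-1}$, satisfy $\lambda_{i+1}\le\eta_i\le\lambda_i$. An eigenvalue of $A$ that is a hidden value is also a Ritz value.*

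*(ii) In an expansion, $\tilde\zeta_h\le\zeta_h$. In a restart, the discarded Ritz values join the hidden values, and nothing else changes.*

*Proof.* The compression of $A$ to $q^\perp=V\oplus Y$ is block diagonal, because $Y\perp AV$. Its eigenvalues are therefore the $\eta_i$, and they interlace the $\lambda_i$. Cramer's rule gives $\chi\psi/\omega=q^{\mathrm T}(zI-A)^{-1}q$. Thus $\psi(\lambda_i)=0$ implies $x_i^{\mathrm T}q=0$, which means $\chi(\lambda_i)=0$.

For (ii), note that $\tilde Y\subset Y$ in an expansion, and that a restart does not change $q$. □

The next identity couples the motion of the Ritz values to that of the hidden values. For a Lanczos step, it is the usual splitting formula for a tridiagonal determinant.

**Lemma 3.** *Let $V\subset W$ be regular and related by (2), with shift $\sigma$. Let $t$ be a unit vector in $W\cap V^\perp$, and put $c=t^{\mathrm T}q$. Then*

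$$\psi\tilde\chi-c^2\omega=\pi^2\chi\tilde\psi \tag{3}$$

*for a polynomial $\pi$ of degree at most one. If $\sigma=\infty$, then $c^2=1$. Otherwise,*

$$\sqrt{1-c^2}\;|t^{\mathrm T}At-\sigma|\le|c|\,\|A\|. \tag{4}$$

*Proof.* The vector $q$ lies in $W+AW$ and is orthogonal to $V$. Hence $q=ct+c_\perp\tilde q$ with $c^2+c_\perp^2=1$. Put $y=-c_\perp t+c\tilde q$ and $Z=\operatorname{span}\{t,\tilde q\}$. The whole space is $V\oplus Z\oplus\tilde Y$, and $Y=\operatorname{span}\{y\}\oplus\tilde Y$.

In this decomposition, $A$ does not couple $V$ with $\tilde Y$. It couples $V$ with $Z$ only through $q$, and $\tilde Y$ with $Z$ only through $\tilde q$. The Schur complement of $zI-A$ on $Z$ therefore has the form

$$R(z)=(zI-A)_Z-f_1(z)\,qq^{\mathrm T}-f_2(z)\,\tilde q\tilde q^{\mathrm T},$$

where $f_1$ comes from eliminating $V$ and $f_2$ from eliminating $\tilde Y$. Since $t\perp\tilde q$ and $y\perp q$, we obtain

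$$\omega=\chi\tilde\psi\det R,\qquad \tilde\chi=\chi\,t^{\mathrm T}Rt,\qquad \psi=\tilde\psi\,y^{\mathrm T}Ry,\qquad t^{\mathrm T}Ry=t^{\mathrm T}(zI-A)y=:\pi(z).$$

The pair $t,y$ has determinant $c$ in the basis $t,\tilde q$. Therefore $(t^{\mathrm T}Rt)(y^{\mathrm T}Ry)-\pi^2=c^2\det R$. Multiplying by $\chi\tilde\psi$ gives (3).

If $\sigma=\infty$, then $t=\pm q$. Otherwise $(A-\sigma I)t\in V+AV$, so $y^{\mathrm T}(A-\sigma I)t=0$. This reads $c_\perp(t^{\mathrm T}At-\sigma)=c\,\tilde q^{\mathrm T}At$ and gives (4). □

Let $c_\ell$ be the value of $c$ at step $\ell$.

**Lemma 4.** *If $\sum_\ell c_\ell^2=\infty$, then $\theta_j^{(\ell)}\to\lambda_j$ and $u_j^{(\ell)}\to x_j$ for $j=1,\ldots,k$.*

*Proof.* The polynomials $\chi,\tilde\chi,\psi,\tilde\psi$ are monic with zeros in $[\lambda_n,\lambda_1]$, so they and their monic factors are uniformly bounded on this interval. Below, $C$ denotes constants independent of $\ell$.

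Let $j\le k$. Evaluating (3) at $\theta_j^{(\ell)}$ gives

$$c_\ell^2\,|\omega(\theta_j^{(\ell)})|\le C\,(\theta_j^{(\ell+1)}-\theta_j^{(\ell)}).$$

The right side is summable, so $\theta_j^{(\infty)}$ is an eigenvalue.

If $c_\ell\ne0$, the compression to $W^{(\ell)}$ in the basis $u_1,\ldots,u_d,t$ is a diagonal matrix with distinct entries, bordered by nonzero elements. Interlacing is then strict. This happens infinitely often, so $\theta_j^{(\ell)}<\theta_j^{(\infty)}$ for every $\ell$.

Suppose that $j\le k$ is the first index with $\theta_j^{(\infty)}\ne\lambda_j$. Then $\theta_j^{(\infty)}=\lambda_i$ with $j<i<n$. For large $\ell$, both $V^{(\ell)}$ and $W^{(\ell)}$ satisfy

$$\theta_1,\ldots,\theta_{j-1}>\lambda_j\ge\lambda_{i-1},\qquad \lambda_{i+1}<\theta_j<\lambda_i.$$

By Lemma 2(i), $\theta_j=\eta_i$, and exactly $h=i-j\ge1$ hidden values are at least $\lambda_i$. There is no Ritz value in $[\lambda_i,\lambda_{i-1}]$, so $\zeta_h=\eta_{i-1}$ and this value lies in the open interval $(\lambda_i,\lambda_{i-1})$. Discarded Ritz values are less than $\lambda_i$, and Lemma 2(ii) gives

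$$\zeta_h^{(\ell+1)}=\tilde\zeta_h^{(\ell)}\le\zeta_h^{(\ell)}.$$

Evaluating (3) at this point gives

$$c_\ell^2\,|\omega(\zeta_h^{(\ell+1)})|\le C\,(\zeta_h^{(\ell)}-\zeta_h^{(\ell+1)}).$$

So $\zeta_h^{(\ell)}$ decreases to an eigenvalue, which must be $\lambda_i$.

Write $\theta,\tilde\theta,\tilde\zeta,\zeta$ for $\theta_j^{(\ell)},\theta_j^{(\ell+1)},\zeta_h^{(\ell+1)},\zeta_h^{(\ell)}$. Then $\theta\le\tilde\theta<\lambda_i<\tilde\zeta\le\zeta$, and all four tend to the simple zero $\lambda_i$ of $\omega$. The polynomial $\psi\tilde\chi$ contains the factor $(z-\zeta)(z-\tilde\theta)$. For large $\ell$, evaluating (3) at $\theta$ and at $\tilde\zeta$ therefore gives

$$c_\ell^2(\lambda_i-\theta)\le C(\zeta-\theta)(\tilde\theta-\theta),\qquad c_\ell^2(\tilde\zeta-\lambda_i)\le C(\zeta-\tilde\zeta)(\tilde\zeta-\tilde\theta).$$

The left sides add up to $c_\ell^2(\tilde\zeta-\theta)$, and the right sides to $C(\tilde\zeta-\theta)[(\tilde\theta-\theta)+(\zeta-\tilde\zeta)]$. Hence

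$$c_\ell^2\le C\left[(\theta_j^{(\ell+1)}-\theta_j^{(\ell)})+(\zeta_h^{(\ell)}-\zeta_h^{(\ell+1)})\right].$$

The right side is summable, which is a contradiction.

Thus $\theta_j^{(\ell)}\to\lambda_j$ for all $j\le k$. The eigenvalues of the restricted matrix are simple, so $u_1^{(\ell)}\to x_1$. Orthogonality and induction on $j$ give $u_j^{(\ell)}\to x_j$. □

## 5 Global convergence of the restarted Jacobi-Davidson method with one starting vector

It remains to show that the Jacobi-Davidson shifts satisfy the hypothesis of Lemma 4.

**Theorem 2.** *Let Algorithm 1 start from one vector $v$. Let $\lambda_1>\cdots>\lambda_n$ be the eigenvalues whose eigenspaces are not orthogonal to $v$, and assume $k\le n$. Then either the algorithm stops with the exact pairs $(\lambda_j,x_j)$, $j\le k$, or*

$$\lim_{\ell\to\infty}\theta_j^{(\ell)}=\lambda_j,\qquad\lim_{\ell\to\infty}u_j^{(\ell)}=x_j\qquad(j=1,\ldots,k).$$

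*The same holds for the restarted rational Krylov procedure with arbitrary shifts, provided that, if it does not stop, $\sigma_\ell\in[\theta_k^{(\ell)},\infty]$ for infinitely many $\ell$.*

*Proof.* It suffices to prove the second statement for a run that does not stop. By Lemma 4, we need only exclude $c_\ell\to0$.

By Lemma 1(i), an eigenvalue lies strictly between $\tilde\theta_{k+1}^{(\ell)}$ and $\tilde\theta_k^{(\ell)}\le\theta_k^{(\infty)}$. If $\lambda_*$ is the largest eigenvalue less than $\theta_k^{(\infty)}$, then

$$\tilde\theta_{k+1}^{(\ell)}<\lambda_*<\theta_k^{(\infty)}. \tag{5}$$

Suppose that $c_\ell\to0$, and consider the large $\ell$ with $\sigma_\ell\ge\theta_k^{(\ell)}$. These shifts are finite, since $c_\ell^2\ne1$. By (4) and Lemma 1(ii), the compression of $A$ to $\operatorname{span}\{u_1,\ldots,u_k,t\}\subset W^{(\ell)}$ is

$$\operatorname{diag}(\theta_1^{(\ell)},\ldots,\theta_k^{(\ell)},\sigma_\ell)+O(|c_\ell|).$$

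The Courant-Fischer theorem gives $\tilde\theta_{k+1}^{(\ell)}\ge\theta_k^{(\ell)}-O(|c_\ell|)$, which contradicts (5). □

All $k$ pairs converge even if only the largest is ever corrected. The choice $\sigma_\ell=\infty$ recovers the convergence of the Ritz pairs in [1, Theorem 3].

For the largest eigenvalue, there is also an explicit bound.

**Theorem 3.** *In Theorem 2, let $k\ge3$. Suppose that Algorithm 1 always selects the largest Ritz pair, and that $\theta_1^{(\ell)}$ is never an eigenvalue of $A$. Put*

$$\Gamma=\min_{2\le i\le n-k+2}\frac{\lambda_1-\lambda_{i+k-2}}{\lambda_1-\lambda_i}>1.$$

*Then, for every $\ell\ge k-1$ that is reached,*

$$\lambda_1-\theta_1^{(\ell)}\le\frac{\|Av-\theta_1^{(0)}v\|}{|x_1^{\mathrm T}v|}\left(\frac{\lambda_1-\lambda_n}{\lambda_1-\lambda_2}\right)^{k-1}\Gamma^{-(\ell-k+1)}.$$

*Proof.* For $j\le\min(k,\dim V)$, define

$$\Psi_j=\frac{|x_1^{\mathrm T}q|}{\prod_{i\le j}(\lambda_1-\theta_i)}.$$

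A restart does not change $\Psi_j$. In an expansion, $\tilde b=(A-\theta_1I)^{-1}b$. Since $\tilde\chi(A)\tilde b\perp W$, the polynomial $\tilde\chi$ minimizes $\|p(A)\tilde b\|$ over monic $p$ of degree $d+1$. The choice $p=(z-\theta_1)\chi$ gives $\|\tilde\chi(A)\tilde b\|\le\|\chi(A)b\|$. Hence

$$|x_1^{\mathrm T}\tilde q|\ge\frac{\tilde\chi(\lambda_1)}{(\lambda_1-\theta_1)\chi(\lambda_1)}\,|x_1^{\mathrm T}q|.$$

Together with $\tilde\theta_{i+1}\le\theta_i$, this yields

$$\tilde\Psi_j\ge\frac{\lambda_1-\theta_j}{\lambda_1-\theta_1}\,\Psi_j. \tag{6}$$

In particular, $\Psi_1=|x_1^{\mathrm T}u_1|/\|Au_1-\theta_1u_1\|$ never decreases. Therefore $\Psi_k^{(k-1)}\ge\Psi_1^{(0)}(\lambda_1-\lambda_n)^{1-k}$.

If $\lambda_i$ is the largest eigenvalue below $\theta_1$, then $i\ge2$, and $\theta_k<\lambda_{i+k-2}$ by Lemma 1(i). So the factor in (6) is at least $\Gamma$ for $j=k$. Finally, $\Psi_k\le(\lambda_1-\theta_1)^{-1}(\lambda_1-\lambda_2)^{1-k}$. These three estimates give the bound. □

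**Remark 1.** *Harmonic Ritz extraction with a target $\tau$ outside the spectrum is the Rayleigh-Ritz procedure for $(A-\tau I)^{-1}$ on $(A-\tau I)V$, and a shift $\sigma$ for $A$ becomes the shift $1/(\sigma-\tau)$. Thus Theorem 2 also covers the exact harmonic method with one starting vector, when it keeps the $k$ largest Ritz values of $(A-\tau I)^{-1}$ and shifts by $\tau$ or by one of the corresponding harmonic Ritz values. If at least $k$ of the $\lambda_i$ exceed $\tau$, it finds the $k$ of them nearest to $\tau$.* ■

## 6 Misconvergence of the restarted Jacobi-Davidson method with several starting vectors

A subspace of dimension $k\ge2$ is in general not a Krylov subspace, so Section 4 does not apply to it. We now show that the conclusion can fail as well.

**Theorem 4.** *Let $2\le k<m$ and $N\ge m+2$. There is a nonempty open set of symmetric $N\times N$ matrices, each of which has a nonempty open set of $k$-dimensional starting subspaces with the following property. The method $\mathrm{JD}(k,m)$ never breaks down, and its largest Ritz pair converges to $(\lambda_2,x_2)$, where $\lambda_2<\lambda_1$ is the second largest eigenvalue of $A$.*

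In particular, $k$ independent Gaussian starting vectors lead to the wrong eigenvalue with positive probability.

The proof has three steps. Lemma 5 gives coordinates in which the iteration is analytic at the wrong eigenvector. Lemma 6 linearizes it along a family of two-periodic orbits. Lemma 7 chooses the matrix so that this family is attracting.

We take

$$A=0\oplus(-M^{-1})\quad\text{on}\quad\mathbb R^N=\operatorname{span}\{x\}\oplus E,$$

where $\|x\|=1$ and $M$ is symmetric and nonsingular with exactly one negative eigenvalue. Thus $\lambda_1>\lambda_2=0$ and $x_2=x$. On $E$, we use the indefinite form $[a,b]=a^{\mathrm T}M^{-1}b$.

Call a subspace $U\subset E$ *positive* if this form is positive definite on $U$. The Ritz values of $A$ on such a subspace are the numbers $-1/\tau$, where $\tau>0$ runs through the eigenvalues of the compression $M_U$ of $M$ with respect to $[\cdot,\cdot]$. Larger $\tau$ gives a larger Ritz value.

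Let $\mathcal X_d$ be the manifold of pairs $(e,U)$ such that $U$ is positive of dimension $d-1$, $[e,e]=1$ and $[e,U]=0$. For real $\varepsilon$, put

$$V(\varepsilon,e,U)=\operatorname{span}\{x+\varepsilon e\}\oplus\{w-\varepsilon(e^{\mathrm T}w)x:\ w\in U\}. \tag{7}$$

The two summands are orthogonal and $A$-orthogonal. So $u=x+\varepsilon e$ is an unnormalized Ritz vector, with Ritz value

$$\theta=-\varepsilon^2/(1+\varepsilon^2\|e\|^2).$$

For small $\varepsilon$, this Ritz value is simple and is the largest.

If $\varepsilon\ne0$ is small, every subspace near (7) has the same form with nearby parameters. Indeed, write its first Ritz vector as $x+f$. Then $[f,f]>0$, and $f$ determines $\varepsilon$ and $e$ up to a common sign. Take for $U$ the projection on $E$ of the span of the other Ritz vectors. Thus open sets of parameters with small $\varepsilon\neq0$ give open sets of subspaces.

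**Lemma 5.** *Let $(e_*,U_*)\in\mathcal X_d$. For $(e,U)\in\mathcal X_d$, let $f_0(e,U)$ be the component of $Me$ that is $[\cdot,\cdot]$-orthogonal to $U+\operatorname{span}\{e\}$.*

*(i) Suppose that $[f_0,f_0]>0$ at $(e_*,U_*)$. Near $(0,e_*,U_*)$ and for $\varepsilon\ne0$, the expansion of (7) at its largest Ritz pair does not break down. It is given by a map $(\varepsilon,e,U)\mapsto(\varepsilon',e',U')$ that is analytic also at $\varepsilon=0$. The quotient $\varepsilon'/\varepsilon^3$ is analytic and nonzero, and at $\varepsilon=0$,*

$$U'=U+\operatorname{span}\{e\},\qquad e'=f_0/[f_0,f_0]^{1/2}.$$

*(ii) Suppose that $d>k$ and that the $k-1$ largest eigenvalues of $M_{U_*}$ are separated from the others. Then the restart to $k$ vectors is an analytic map $(\varepsilon,e,U)\mapsto(\varepsilon,e,U')$ near $(0,e_*,U_*)$. At $\varepsilon=0$, $U'$ is the invariant subspace of $M_U$ for its $k-1$ largest eigenvalues.*

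*Proof.* Put $\hat e=(I+\theta M)^{-1}e$. For small $\varepsilon\ne0$, $\theta$ is not an eigenvalue, and

$$\hat u:=-\theta(A-\theta I)^{-1}u=x+\varepsilon\theta M\hat e,\qquad u-\hat u=\varepsilon\hat e.$$

Since $u^{\mathrm T}\hat u\ne0$, there is no breakdown. The expanded space is $W=\operatorname{span}\{\hat u\}+\hat U$, where

$$\hat U=\operatorname{span}\{\hat e\}+\{w+\varepsilon^2\theta(e^{\mathrm T}w)M\hat e:\ w\in U\}\subset E.$$

These formulas are analytic at $\varepsilon=0$, where $\hat U=U+\operatorname{span}\{e\}$ is positive. Hence the largest Ritz value $\theta'$ of $W$ is simple and analytic, and it vanishes at $\varepsilon=0$.

By the Galerkin condition on $\hat U$, the corresponding Ritz vector is $u'=x+\varepsilon\theta f$, where $f$ is the unique vector in $M\hat e+\hat U$ with $(M^{-1}+\theta'I)f\perp\hat U$. This $f$ is analytic and equals $f_0$ at $\varepsilon=0$. Put

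$$e'=f/[f,f]^{1/2},\qquad\varepsilon'=\varepsilon\theta[f,f]^{1/2},$$

and let $U'$ be the projection of $W\cap(u')^\perp$ on $E$. The relation $[e',U']=0$ follows from the $A$-orthogonality of Ritz vectors when $\varepsilon\ne0$, and by continuity when $\varepsilon=0$. This proves (i).

A restart keeps $u$ and a separated spectral subspace of the compression to the second summand of (7). Such a subspace depends analytically on the parameters, which proves (ii). □

Put $s=m-k$, and let $F$ denote one cycle of $s$ expansions and a restart. By Lemma 5, at $\varepsilon=0$ the cycle performs $s$ Lanczos steps for $M$ in the form $[\cdot,\cdot]$, with additional orthogonalization against $U$. Call the resulting vectors $e_0=e,e_1,\ldots,e_s$. The new $e$ is $e_s$, and the new $U$ is the dominant $(k-1)$-dimensional invariant subspace of the compression of $M$ to $U+\operatorname{span}\{e_0,\ldots,e_{s-1}\}$.

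We now specify $M$. Let $E=S\oplus T$, where $S$ has the basis $v_0,\ldots,v_s$ and $T$ has the basis $w_1,\ldots,w_{k-1},y_1,\ldots,y_{N-m-1}$. Declare these vectors $[\cdot,\cdot]$-orthogonal, with $[y_1,y_1]=-1$ and all other squares equal to $1$. On $S$, let $M$ act by a Jacobi matrix $J$, indexed by $0,\ldots,s$. On $T$, let

$$Mw_1=w_1+\varphi y_1,\quad My_1=-\varphi w_1-\kappa y_1,\qquad Mw_j=\tau_jw_j,\quad My_j=t_jy_j\quad(j\ge2),$$

with $\tau_j>1$ and $t_j>0$. Put $\tau_1=1$. Let $J_0$ and $J_1$ be the leading and trailing $s\times s$ blocks of $J$. We require

$$J\succ0,\qquad J_0\prec I,\qquad J_1\prec I,\qquad\varphi^2<\kappa. \tag{8}$$

Then $[Ma,b]$ is a positive definite symmetric form, and we take it as the Euclidean inner product of $E$. With this choice, $M$ is symmetric, $[a,b]=a^{\mathrm T}M^{-1}b$, and $M$ has exactly one negative eigenvalue.

Let $U_0=\operatorname{span}\{w_1,\ldots,w_{k-1}\}$ and $P=(0,v_0,U_0)$. Let $\mathcal F$ be the manifold of points $(0,e,U)$ near $P$ with $e\in S$ and $U\subset T$. From such a point, the Lanczos steps produce a basis $e_0,\ldots,e_s$ of $S$ whose Jacobi matrix is near $J$. By (8), the restart keeps $U$. The next cycle produces the same basis in reverse order and again keeps $U$. Thus $F^2$ is analytic near $P$ and fixes every point of $\mathcal F$.

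The stability of $\mathcal F$ is governed by the following equations for $a,g,g'\in\mathbb R^{s+1}$:

$$((J+\kappa I)a)_i=-\varphi g_i,\quad((I-J)g')_i=-\varphi a_i\quad(i\in\mathcal I),\qquad g'_i=g_i\quad(i\notin\mathcal I). \tag{9}$$

With $\mathcal I=\{0,\ldots,s-1\}$, they define a forward sweep $(a_0,g)\mapsto(a_s,g')$. With $\mathcal I=\{1,\ldots,s\}$, they define a backward sweep $(a_s,g)\mapsto(a_0,g')$. Let $L$ be the forward sweep followed by the backward sweep.

**Lemma 6.** *Assume (8), and suppose that $L$ has spectral radius less than one. For $j\ge2$, let $t_j$ be an eigenvalue of $J_0$, and let $\tau_j$ be sufficiently large. Then the derivative of $F^2$ at $P$, taken modulo the tangent space of $\mathcal F$, has spectral radius less than one.*

*Proof.* The variable $\varepsilon$ contributes the eigenvalue $0$ by Lemma 5, so we may set $\varepsilon=0$.

The cycle commutes with the reflection that is $+1$ on $S$ and $-1$ on $T$. The even perturbations of $(v_0,U_0)$ form the tangent space of $\mathcal F$. The odd ones move $v_0$ by a vector of $T$, and move each $w_j$ to $w_j+g_j$ with $g_j=\sum_ig_{j,i}v_i\in S$. We compute their effect to first order.

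By the symmetry, the numbers $[Me_i,e_{i'}]=J_{ii'}$ do not change, and $e_i-v_i\in T$. Orthogonality to the vectors $w_j+g_j$ gives

$$e_i=v_i+\sum_ja_{j,i}y_j-\sum_jg_{j,i}w_j$$

with some coefficients $a_{j,i}$. For $i<s$, the Lanczos relation is

$$Me_i=\sum_{i'}J_{ii'}e_{i'}+\sum_jC_{ji}(w_j+g_j),\qquad C_{ji}=[Me_i,w_j+g_j].$$

Write $a_j=(a_{j,i})_i$. Comparing the coefficients of $y_j$ yields, for $i<s$,

$$((J+\kappa I)a_1)_i=-\varphi g_{1,i},\qquad((J-t_jI)a_j)_i=0\quad(j\ge2).$$

A direct calculation gives

$$C_{1i}=((J-I)g_1)_i-\varphi a_{1,i},\qquad C_{ji}=((J-\tau_jI)g_j)_i\quad(j\ge2).$$

At the restart, the compression of $M$ has diagonal blocks $\operatorname{diag}(\tau_j)$ and $J_0$, and off-diagonal block $(C_{ji})$. First-order perturbation of its invariant subspace adds $(\tau_jI-J_0)^{-1}(C_{ji})_{i<s}$ to the first $s$ entries of $g_j$. Hence $g'_{j,s}=g_{j,s}$ and, for $i<s$,

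$$((I-J)g_1')_i=-\varphi a_{1,i},\qquad((\tau_jI-J)g_j')_i=0\quad(j\ge2).$$

The second cycle gives the same equations for $i>0$.

The derivative thus splits into blocks. The block for $j=1$ is $L$. For $j\ge2$, the block of $a_j$ is zero, because the forward sweep multiplies $a_{j,0}$ by a multiple of $\det(t_jI-J_0)=0$. The block of $g_j$ has norm $O(1/\tau_j)$, because every entry is overwritten in one of the two sweeps. □

**Lemma 7.** *For every $s\ge1$, there are $J,\varphi,\kappa$ satisfying (8) such that $L$ has spectral radius less than one.*

*Proof.* Put $l=s-1$. Let $K$ be any positive definite $s\times s$ Jacobi matrix with largest eigenvalue $1$, indexed by $0,\ldots,l$. Let $\xi$ be its positive unit eigenvector for this eigenvalue, and let $\mathbf 1_i$ denote the coordinate vectors. Put

$$G=K^{-1},\qquad\beta=1/\xi_l,\qquad\gamma=\frac{G_{00}}{\beta^2G_{0l}^2}>0.$$

Here $G_{0l}\ne0$, since $K$ is irreducible and tridiagonal. With positive parameters $p,\Delta,\delta,\rho$, set

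$$J=\begin{pmatrix}K-\rho^2\Delta I&\rho\beta\mathbf 1_l\\ \rho\beta\mathbf 1_l^{\mathrm T}&\rho^2(\beta^2G_{ll}+\delta)\end{pmatrix},\qquad\varphi=\rho p,\qquad\kappa=\rho^2(p^2+\delta).$$

The Schur complement of the leading block is $\rho^2\delta+O(\rho^4)$, and proper principal submatrices of $K$ have eigenvalues less than $1$. So (8) holds for small $\rho$.

Rescale the variables of (9) as $a=(\rho\bar a,\alpha)$ and $g=(\bar g,\rho h)$, where $\bar a,\bar g\in\mathbb R^s$. We show that $L$ has a limit in these variables as $\rho\to0$. The recurrences for $a$ have limits, since after rescaling they divide only by $\beta$ and by off-diagonal elements of $K$.

In the forward sweep, the first equation of (9) tends to

$$K\bar a+\beta\alpha\mathbf 1_l+p\bar g=0. \tag{10}$$

As $G_{0l}\ne0$, we may use $\alpha$ in place of $\bar a_0$ as a coordinate. The second equation of (9) is

$$(I-K+\rho^2\Delta I)\bar g'=\rho^2(\beta h\mathbf 1_l-p\bar a).$$

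In the limit, this gives $\bar g'=H'\xi$ with $\Delta H'=h-p\,\xi^{\mathrm T}\bar a$. By (10),

$$\Delta H'=h+p\alpha+p^2\xi^{\mathrm T}\bar g.$$

In the backward sweep, denote the new $\bar a$ by $\hat a$. Rows $1,\ldots,l$ of the first equation say in the limit that

$$K\hat a+\beta\alpha\mathbf 1_l+pH'\xi=-\nu\mathbf 1_0 \tag{11}$$

for some scalar $\nu$. Row $s$ is $\beta\hat a_l+(\beta^2G_{ll}+p^2+2\delta)\alpha=-ph$. Substituting $\hat a_l$ from (11) gives

$$\beta G_{0l}\,\nu=(p^2+2\delta)\alpha+p(h-H').$$

The second equation of the backward sweep has a nonsingular limit. It keeps the entry $H'\xi_0$ and requires rows $1,\ldots,l$ of $(I-K)\bar g$ to vanish, so $\bar g=H'\xi$ is unchanged. Its last row gives $h'=H'-p\alpha$.

The next forward sweep starts from $\hat a_0$. Comparing (10) for that sweep with (11), we find $\beta G_{0l}(\alpha'-\alpha)=G_{00}\nu$.

The range of the limit map lies in the subspace where $\bar g=H\xi$ for a scalar $H$. Its nonzero eigenvalues are therefore eigenvalues of

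$$H'=\frac{h+p\alpha+p^2H}{\Delta},\qquad h'=H'-p\alpha,\qquad\alpha'=\alpha+\gamma\left[(p^2+2\delta)\alpha+p(h-H')\right].$$

Up to a constant factor, the characteristic polynomial of this map is

$$(\mu-1)Q(\mu)-2\gamma\delta\,\mu(\Delta\mu-1-p^2), \tag{12}$$

where

$$Q(\mu)=\Delta\mu^2-\left(1+p^2+\gamma p^2(\Delta-1)\right)\mu+\gamma p^4.$$

Take $\Delta=1/\gamma+1/2$, and take $p^2$ slightly larger than $1/\gamma$. Then $\gamma p^4<\Delta$, and

$$Q(1)=(\gamma p^2-1)(1+p^2-\Delta)>0,\qquad Q(-1)=(1+\gamma p^2)(\Delta+p^2)-(\gamma p^2-1)>0.$$

So both zeros of $Q$ lie in the open unit disk. For small $\delta>0$, two zeros of (12) stay there, and the third is

$$\mu=1-\frac{2\gamma\delta}{\gamma p^2-1}+O(\delta^2),$$

which lies there too. Fix such a $\delta$. By continuity of eigenvalues, the lemma holds for all sufficiently small $\rho>0$. □

*Proof of Theorem 4.* Choose $M$ by Lemmas 6 and 7. Take local coordinates $(X,Y)$ centered at $P$ in which $\mathcal F=\{Y=0\}$. Since $F^2$ fixes $\mathcal F$, it satisfies

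$$Y'=B(X,Y)\,Y,\qquad\|X'-X\|\le C\|Y\|,$$

where $B$ is continuous and $B(0,0)$ has spectral radius less than one. In a suitable norm, $\|B\|\le\varrho<1$ near $P$. While an orbit stays in this neighborhood, $Y$ decreases geometrically, and $X$ moves by at most $C\|Y^{(0)}\|/(1-\varrho)$ in total. Every orbit that starts close enough to $P$ therefore stays in the neighborhood forever, and $\varepsilon\to0$.

The starting points with $\varepsilon\ne0$ give a nonempty open set of subspaces. By Lemma 5, $\varepsilon$ remains nonzero, so the method neither stops nor breaks down. Its largest Ritz pair tends to $(0,x)=(\lambda_2,x_2)$.

It remains to obtain an open set of matrices. If $M$ is perturbed slightly on $S$ and on $T$ separately, the manifold of fixed points persists, and the derivative changes continuously. So the conclusion persists, and we may assume that the eigenvalues of $A$ are distinct. Every nearby symmetric matrix is then brought to such a perturbed form by a shift and an orthogonal similarity. The method is invariant under both operations. □

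**Example.** For $k=2$, $m=3$ and $N=5$, let

$$A=0\oplus\begin{pmatrix}-365&173\\173&-82\end{pmatrix}\oplus\frac12\begin{pmatrix}160&-151\sqrt2\\-151\sqrt2&285\end{pmatrix}.$$

Here $\lambda_1\approx222.5$ and $\lambda_2=0$. Take $v_0=(9,19)^{\mathrm T}$ and $v_1=(1,2)^{\mathrm T}$ in the second block, and $w_1=-(17,9\sqrt2)^{\mathrm T}$ and $y_1=(2,\sqrt2)^{\mathrm T}$ in the third. This gives

$$J=\begin{pmatrix}442&47\\47&5\end{pmatrix},\qquad\tau_1=451,\qquad\varphi=52,\qquad\kappa=6,$$

which satisfies (8) after $M$ is divided by $451$. The characteristic polynomial of $L$ is proportional to

$$8866926\,\mu^3-24660673\,\mu^2+23108032\,\mu-7311616.$$

This cubic is strictly increasing, negative at $0.9$ and positive at $1$, and the product of its zeros is less than $0.83$. So all its zeros lie in the open unit disk. For small $\varepsilon\ne0$, $\mathrm{JD}(2,3)$ therefore converges to the eigenvalue $0$ from every plane sufficiently near

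$$\operatorname{span}\{(1,9\varepsilon,19\varepsilon,0,0)^{\mathrm T},\ (0,0,0,17,9\sqrt2)^{\mathrm T}\}.$$

By Theorem 2, the same method converges to $\lambda_1$ when it is started from any single vector of such a plane that is not orthogonal to $x_1$.

Finally, Lemma 5 shows a practical limitation of Theorem 2. Near a wrong eigenvector, $\varepsilon$ is cubed at each step for as long as the lemma applies, also when there is only one starting vector. The residual can therefore become extremely small before the iteration moves on. Theorem 2 guarantees that the exact iteration does move on, but a residual test with a fixed tolerance may stop it earlier.
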